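# A Counterexample to the HyRan Regret Bound, and a Short Proof of Its Rate for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Paik and Oh (2023) state that their algorithm, `HyRan Bandit`, has regret $O(\sqrt{dT\log T})$ over $T$ rounds with i.i.d. contexts in dimension $d$. We show that this theorem is false. For every value of the algorithm's parameter, there is a noiseless two-dimensional instance that meets all the assumptions and has linear regret. We then recover the stated rate by changing the algorithm. A ridge estimator refitted on doubling epochs, combined with a quadratic bonus, has regret $O(\sqrt{dT\log(N\log T/\delta)})$ with $N$ arms and failure probability $O(\delta)$. No eigenvalue condition, burn-in period or knowledge of the horizon is needed. This gives the inequality claimed for `HyRan Bandit`, with its original constants when the noise level is at most 1, and within a factor of 12 at every noise level. The proof uses only scalar Chernoff bounds and the determinant–trace inequality.

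## 1 INTRODUCTION

In a *linear contextual bandit*, a learner is repeatedly shown $N$ vectors in $\mathbb R^d$, picks one, and receives a noisy linear function of it. Optimistic algorithms such as `OFUL` have regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). Layered elimination algorithms such as `SupLinUCB` replace $d$ by $\sqrt d$, at the price of extra logarithms and a more elaborate procedure (Auer, 2002; Chu et al., 2011).

Kim, Paik and Oh (2023), henceforth KPO, propose a third approach for i.i.d. contexts. Their `HyRan Bandit` acts greedily on a randomized estimator that imputes the rewards of unplayed arms. Their main result, Theorem 5.1, asserts a regret of $O(\sqrt{dT\log T})$. The argument combines symmetrization, covering numbers, dimension reduction for Hilbert-space martingales, a minimum-eigenvalue bound and a self-normalized inequality. This prompts the following question:

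*Is there a short, elementary proof of $O(\sqrt{dT\log T})$ regret under the assumptions of KPO?*

For `HyRan Bandit` there is no proof, because the statement is false. For a simpler algorithm, the answer is yes. We contribute the following.

- We disprove Theorem 5.1 of KPO for every subsampling parameter, every tie-breaking rule and every nonvacuous confidence level (Theorem 6). We also locate the faulty step.
- We prove a regret bound of $O(\sqrt{dT\log(N\log T/\delta)})$ for a deterministic index algorithm, under weaker assumptions and for all $T$ at once (Theorem 1). The inequality of KPO follows for this algorithm (Corollary 2).
- The main tool is a potential bound without the usual factor $\log T$ (Lemma 4). We cut an epoch into dyadic blocks and show that the largest block potential is bounded by a multiple of its own logarithm.

## 2 RELATED WORKS

The factor $\sqrt d$ is saved by making the design independent of the noise used for estimation. This idea is due to Auer (2002), and we use it too. For contexts fixed in advance by an adversary, Li et al. (2019) obtain $\sqrt{dT\log T\log N}$ up to iterated logarithms, with a matching lower bound when $N\le 2^{d/2}$.

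For i.i.d. contexts, Ruan et al. (2021) and Zhang et al. (2021) reach $\tilde O(\sqrt{dT})$ by elimination and learned optimal designs. The closest guarantee we know is that of Yu and Oh (2026). They allow reward-free updates between parameter updates, as we do, and obtain $O(\sqrt{dT\log(NT)\log d\,\log\log T})$. These three works need only $O(\log\log T)$ parameter updates, whereas we use $O(\log T)$. Their bounds have additional logarithmic factors, so they do not give the rate stated by KPO.

Several of our ingredients are borrowed. The comparison of estimated and true gaps across epochs (Lemma 3) is a pointwise form of the induction of Agarwal et al. (2014) and Simchi-Levi and Xu (2022), which Xu and Zeevi (2020) extend to linear actions. Quadratic bonuses appear in Xu and Zeevi (2020), Hung et al. (2021) and Oh and Lee (2026). Our selection rule can be read as a greedy design step (Wynn, 1970) for the log-determinant barrier of Foster et al. (2020). Step 1 in the proof of Lemma 4 follows the monotonicity argument of Zanette et al. (2021). For a fixed set of vectors, greedy design is analyzed by Madan et al. (2019). We are not aware of an earlier source for the block argument in Lemma 4.

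Greedy policies are known to fail in general, and guarantees for them rely on diverse or perturbed contexts (Kannan et al., 2018; Bastani et al., 2021). Our counterexample shows that the randomization in `HyRan Bandit` does not remove this obstruction.

## 3 LINEAR CONTEXTUAL BANDIT PROBLEM

In round $t=1,2,\dots$ the learner sees $\mathcal X_t=\{X_{1,t},\dots,X_{N,t}\}\subset\mathbb R^d$, selects $a_t\in[N]$, and observes $Y_t=X_{a_t,t}^\top\beta^*+\eta_{a_t,t}$. The parameter $\beta^*$ is unknown. The history $\mathcal H_t$ consists of $\mathcal X_t$ and everything observed before it. The regret is
$$R(T)=\sum_{t=1}^T\max_{i\in[N]}(X_{i,t}-X_{a_t,t})^\top\beta^* .$$
We write $\|x\|_M^2=x^\top Mx$. Logarithms are natural unless a base is shown.

## 4 PROPOSED METHODS

We first recall the estimator of KPO and then describe its replacement.

### 4.1 The `HyRan` Estimator

`HyRan Bandit` has a parameter $p\in(0,1)$. It plays an arm with the largest estimated reward. It then draws $h_t\in[N]$, which equals $a_t$ with probability $p$, and sets $\Psi_t=\{\tau\le t:h_\tau=a_\tau\}$. The estimate after round $t$ is
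$$\Big(\rho I+\sum_{\tau\in\Psi_t}\sum_{i}X_{i,\tau}X_{i,\tau}^\top+\sum_{\tau\in[t]\setminus\Psi_t}X_{a_\tau,\tau}X_{a_\tau,\tau}^\top\Big)^{-1}\Big(\sum_{\tau\in\Psi_t}\sum_iX_{i,\tau}\tilde Y_{i,\tau}+\sum_{\tau\in[t]\setminus\Psi_t}X_{a_\tau,\tau}Y_\tau\Big),\tag{1}$$
where $\rho>0$ may depend on $t$ and, for $\tau\in\Psi_t$,
$$\tilde Y_{i,\tau}=X_{i,\tau}^\top\check\beta+\frac{\mathbb I(i=a_\tau)}{p}\big(Y_\tau-X_{i,\tau}^\top\check\beta\big).$$

KPO specify the imputation vector $\check\beta$ in one way in their Algorithm 1 and in another in their Appendix A.5.1. In both, every imputation vector is one of the following:

- zero;
- a positive multiple of a ridge estimator fitted to the played arms;
- a previously computed vector of the form (1), with its own $\rho$.

Our counterexample covers all such choices.

### 4.2 The Epoch Ridge Algorithm

> **Algorithm 1.** Input: $\delta\in(0,1/8)$ and $\nu>0$. Set $\widehat\beta_0=0$.
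>
> For epochs $k=1,2,\dots$:
>
> 1. Set $n=2^k$, $\ \lambda_k=\log(Nk^3/\delta)$, $\ \gamma_k=\nu\sqrt{\lambda_k/(dn)}$ and $V_0=\lambda_kI$.
> 2. For $s=1,\dots,n$, observe the next context set, denoted $A_s$, and play
> $$x_s\in\arg\max_{x\in A_s}\Big\{x^\top\widehat\beta_{k-1}+\gamma_k\,s\,\|x\|^2_{V_{s-1}^{-1}}\Big\},$$
> breaking ties by index. Observe the reward $y_s$ and set $V_s=V_{s-1}+x_sx_s^\top$.
> 3. Set $\widehat\beta_k=V_n^{-1}\sum_{s=1}^nx_sy_s$.

The symbols $n,A_s,x_s,y_s,V_s$ always refer to the epoch under discussion.

*Discussion of the algorithm.* Actions within an epoch do not depend on that epoch's rewards, so $\widehat\beta_k$ is a fixed-design estimator. The factor $s$ keeps the bonus small just after the Gram matrix is reset. A round costs $O(Nd^2)$ operations, as for `LinUCB`.

## 5 MAIN RESULTS

We use the assumptions of KPO, without their eigenvalue condition.

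**Assumption 1 (Boundedness).** All contexts and $\beta^*$ have Euclidean norm at most 1.

**Assumption 2 (Sub-Gaussian noise).** For some $\sigma\ge0$, we have $\mathbb E[e^{u\eta_{i,t}}\mid\mathcal H_t]\le e^{u^2\sigma^2/2}$ for all $i$, $t$ and $u\in\mathbb R$.

**Assumption 3 (I.i.d. contexts).** Each $\mathcal X_t$ is drawn from one unknown law $P_{\mathcal X}$, independently of the past.

*Discussion of the assumptions.* Contexts within a round may be arbitrarily dependent. KPO additionally require
$$\lambda_{\min}\Big(\mathbb E\Big[\tfrac1N\textstyle\sum_iX_{i,t}X_{i,t}^\top\Big]\Big)\ge\phi^2>0.\tag{2}$$
Our upper bound does not need (2), and our counterexample satisfies it.

### 5.1 Regret Bound

Theorem 5.1 of KPO makes the following claim. Suppose Assumptions 1–3 and (2) hold, and
$$T\ge\mathcal E:=\max\Big\{\frac8p\log\frac T\delta,\ C_{p,\sigma}N^2\phi^{-4}\log\frac{2T}\delta\Big\}.$$
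Then, with probability at least $1-8\delta$, `HyRan Bandit` satisfies
$$R(T)\le B(T):=2\mathcal E+4D_{p,\sigma}\sqrt{2T\log\tfrac1\delta}+3\delta D_{p,\sigma}+\frac{(16\sqrt2+8)D_{p,\sigma}}{\sqrt p}\sqrt{dT\log\tfrac{2T}\delta}.\tag{3}$$
Here, for an absolute constant $C>0$,
$$C_{p,\sigma}=\frac{8(2-p)}{(1-p)\sqrt p}+\frac{\sqrt2C\sigma}{p^2}+\frac8{\sqrt p},\qquad D_{p,\sigma}=1+\frac{4\sqrt2}{1-p}+\frac\sigma p .$$
The claim is vacuous unless $\delta<1/8$, which we assume throughout. We refute it in Section 5.3. The following holds in its place.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-6\delta$, Algorithm 1 satisfies, for all $T\ge1$,*
$$R(T)\le100\Big(\nu+\frac{3(1+\sigma^2)}\nu\Big)\sqrt{dT\log\frac{NK^3}\delta},\qquad K=\lfloor\log_2(T+1)\rfloor.$$

**Corollary 2.** *Suppose also that (2) holds, and fix any $p\in(0,1)$. With probability at least $1-6\delta$, Algorithm 1 satisfies the following for all $T\ge\mathcal E$.*

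*(a) If $\nu=3$, then $R(T)\le100(4+\sigma^2)\sqrt{dT\log(2T/\delta)}$. In particular, $R(T)\le B(T)$ when $\sigma\le1$.*

*(b) If $\nu=\sqrt{3(1+\sigma^2)}$, then $R(T)\le12B(T)$ for every $\sigma$.*

*Discussion on the regret bound.* With $\nu=3$ the algorithm uses none of $T$, $\phi$ and $\sigma$, just like `HyRan Bandit`. The condition $T\ge\mathcal E$ serves only to absorb $\log N$ into $\log T$. The factor $\sqrt{dT}$ is necessary by the lower bound in Theorem 5.6 of KPO, which our counterexample does not affect.

### 5.2 Regret Decomposition

For a context set $A$ and $x\in A$, define the true and estimated gaps
$$\Delta(x)=\max_{x'\in A}(x'-x)^\top\beta^*,\qquad\widehat\Delta_k(x)=\max_{x'\in A}(x'-x)^\top\widehat\beta_k,$$
leaving $A$ implicit. We track three functions of $A$:
$$\begin{aligned}
r_k(A)&=\max_{x\in A}\Big\{|x^\top(\widehat\beta_k-\beta^*)|-\tfrac1{11}\Delta(x)\Big\}&&(k\ge0),\\
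b_k(A)&=\max_{x\in A}\Big\{\tfrac n2\|x\|^2_{V_n^{-1}}-\widehat\Delta_{k-1}(x)/\gamma_k\Big\}&&(k\ge1),\\
w_k(A)&=\max_{x\in A}\Big\{|x^\top(\widehat\beta_k-\beta^*)|-\tfrac{\gamma_kn}{24}\|x\|^2_{V_n^{-1}}\Big\}&&(k\ge1).
\end{aligned}$$
The function $r_k\ge0$ is the max-residual of KPO with one change: an arm may be estimated poorly in proportion to its gap. The function $b_k$ measures the quality of the design, and $w_k$ measures the estimation error given the design.

For a possibly random function $f$, write $\bar f=\int f(A)\,dP_{\mathcal X}(A)$, with $f$ held fixed.

**Lemma 3 (Regret decomposition).** *For every $A$ and $x\in A$,*
$$\Delta(x)\le1.1\,\widehat\Delta_k(x)+2.2\,r_k(A)\quad(k\ge0),\qquad r_k\le\frac{r_{k-1}}6+\frac{\gamma_kb_k}{12}+w_k\quad(k\ge1).$$

The next two lemmas bound the terms on the right.

**Lemma 4 (Potential bound without a logarithm).** *For each $k\ge1$, with probability at least $1-(2k-1)e^{-\lambda_k}$,*
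$$\bar b_k\le32d\qquad\text{and}\qquad\sum_{s=1}^n\widehat\Delta_{k-1}(x_s)\le14\gamma_kdn.$$

**Lemma 5 (Estimation error).** *For each $k\ge1$, with probability at least $1-2Ne^{-\lambda_k}$,*
$$\bar w_k\le\frac{18(1+\sigma^2)\lambda_k}{\gamma_kn}.$$

Our choice of $\gamma_k$ makes both $\gamma_kd$ and $\lambda_k/(\gamma_kn)$ of order $\sqrt{d\lambda_k/n}$. The recursion in Lemma 3 contracts, and Theorem 1 follows by summing a geometric series.

### 5.3 Linear Lower Bound for `HyRan Bandit`

**Theorem 6.** *For all $p,q\in(0,1)$ there is a noiseless instance with $d=2$, satisfying Assumptions 1–3 and (2), on which `HyRan Bandit` with any tie-breaking rule has*
$$\mathbb P\big(R(T)/T\to q/5\big)\ge1-q.$$

On a fixed instance, $B(T)=o(T)$ and $T\ge\mathcal E$ for all large $T$. Choose $q<1-8\delta$. Then (3) fails with probability greater than $8\delta$ for all large $T$. Hence **Theorem 5.1 of KPO is false**.

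*Discussion of the error.* The error occurs in Step 3 of the proof of their Lemma A.3, and again in Step 2 of the proof of their Theorem 5.4. Both steps condition on $\Psi_t$ and then treat the weights $1-\mathbb I(h_\tau=i)/\pi_{i,\tau}$ as centered, where $\pi_{i,\tau}$ is the probability of drawing $h_\tau=i$. But $\tau\in\Psi_t$ means that $h_\tau=a_\tau$. After this conditioning, the weight is exactly $1$ for every unplayed arm. Such an arm enlarges the Gram matrix, while its pseudo-reward only repeats the imputed value.

## 6 CONCLUSION

The regret guarantee stated for `HyRan Bandit` does not hold, but its rate is attainable under weaker assumptions. The proof needs a fixed-design ridge estimate, a contraction between epochs, and a potential argument on dyadic blocks.

## A MISSING PROOFS

Throughout, $v=1+\sigma^2$. Since $\delta<1/8$, we have $\lambda_k>2$ for all $k$.

### A.1 Technical lemma

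**Lemma A.1.** *Let $\xi_1,\dots,\xi_m\in[0,M]$ be adapted to a filtration $(\mathcal F_s)$, let $\mu_s=\mathbb E[\xi_s\mid\mathcal F_{s-1}]$, and let $\lambda>0$. Each of the following holds with probability at least $1-e^{-\lambda}$:*

*(i) $\sum\xi_s\le2\sum\mu_s+M\lambda$;*

*(ii) $\sum\mu_s\le2\sum\xi_s+2M\lambda$;*

*(iii) $\sum\xi_s\le\sum\mu_s+M\sqrt{m\lambda/2}$.*

*Proof.* On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence $\exp\sum(\xi_s-2\mu_s)/M$ and $\exp\sum(\mu_s/2-\xi_s)/M$ have expectation at most 1. Markov's inequality gives (i) and (ii). Part (iii) is the martingale form of the inequality of Hoeffding (1963). ∎

### A.2 Proof of Theorem 1

[Step 1. The good event] Given the earlier epochs, the variables $\min\{2,\,2.2\,r_{k-1}(A_s)\}$ of epoch $k$ are i.i.d. in $[0,2]$. By Lemma A.1(iii), with probability at least $1-e^{-\lambda_k}$,
$$\sum_{s=1}^n\min\{2,\,2.2\,r_{k-1}(A_s)\}\le2.2\,n\,\bar r_{k-1}+\sqrt{2n\lambda_k}.\tag{4}$$
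We work on the event that (4) and the conclusions of Lemmas 4 and 5 hold for all $k$. Its complement has probability at most
$$\sum_{k\ge1}\frac{(2k+2N)\delta}{Nk^3}\le2\delta\sum_{k\ge1}\big(k^{-2}+k^{-3}\big)<6\delta.$$

[Step 2. Regret decomposition] Epoch $k$ starts in round $2^k-1$, so round $T$ lies in epoch $K$. Put
$$q_k=\sqrt{d2^k\lambda_k},\qquad Q=\sum_{k=1}^Kq_k,\qquad S=\sum_{k=0}^{K-1}2^k\bar r_k.$$
Then $\gamma_kd2^k=\nu q_k$ and $\lambda_k/\gamma_k=q_k/\nu$. Since $\Delta\le2$ and $\widehat\Delta_{k-1}\ge0$, Lemma 3 gives
$$\Delta(x_s)\le1.1\,\widehat\Delta_{k-1}(x_s)+\min\{2,\,2.2\,r_{k-1}(A_s)\}.$$
Sum over epochs $1,\dots,K$, counting the last one in full. By Lemma 4 and (4),
$$R(T)\le(15.4\,\nu+\sqrt2)\,Q+4.4\,S.\tag{5}$$

[Step 3. Bounding $S$] Integrate the recursion of Lemma 3 and apply Lemmas 4 and 5:
$$2^k\bar r_k\le\tfrac13\,2^{k-1}\bar r_{k-1}+\big(\tfrac83\nu+18v/\nu\big)q_k .$$
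We have $\bar r_0\le1$. Also $\sum_{k<K}q_k\le Q/\sqrt2$, because $q_{k+1}\ge\sqrt2q_k$. Summing over $1\le k<K$ gives $S\le1+S/3+(\frac83\nu+18v/\nu)Q/\sqrt2$, that is,
$$S\le\tfrac32+(4\nu+27v/\nu)\,Q/\sqrt2.\tag{6}$$

[Step 4. Collecting the bounds] By (5) and (6), $R(T)\le(28\nu+85v/\nu+1.5)Q+7$. Since $2^K\le T+1$,
$$Q\le(2+\sqrt2)(2^{K/2}-1)\sqrt{d\lambda_K}\le3.42\sqrt{dT\lambda_K}.$$
Moreover $7\le5\sqrt{dT\lambda_K}$. Thus $R(T)\le(96\nu+291v/\nu+11)\sqrt{dT\lambda_K}$. The theorem follows because $4\nu+9v/\nu\ge12$. ∎

### A.3 Proof of Corollary 2

We have $(1-p)\sqrt p\le2/(3\sqrt3)$. Hence $C_{p,\sigma}\ge16+12\sqrt3>36$, and the coefficient of the last square root in (3) is at least
$$(16\sqrt2+8)(1+6\sqrt6+\sigma)\ge480+30\sigma.$$

Since $\phi\le1$, the condition $T\ge\mathcal E$ implies $T\ge36N^2\log(16T)$. This forces $T>300$, and therefore $T\ge300N^2$. For every positive integer $K$ we have $K^6\le1040\cdot2^K$, the ratio being largest at $K=9$. So
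$$(NK^3)^2\le\tfrac{1040}{300}\,T(T+1)\le4T^2,$$
and the logarithm in Theorem 1 is at most $\log(2T/\delta)$.

For (a), note that $100(4+\sigma^2)\le480+30\sigma$ on $[0,1]$. For (b), note that $200\sqrt{3v}\le347(1+\sigma)\le12(480+30\sigma)$. ∎

### A.4 Proof of Lemma 3

By the definition of $r_k$, for all $x,x'\in A$,
$$\Big|(x'-x)^\top\widehat\beta_k-\big(\Delta(x)-\Delta(x')\big)\Big|\le\frac{\Delta(x)+\Delta(x')}{11}+2r_k(A).$$
Take $x'$ optimal for a lower bound, and maximize over $x'$ for an upper bound. This gives
$$\tfrac{10}{11}\Delta(x)-2r_k(A)\le\widehat\Delta_k(x)\le\tfrac{12}{11}\Delta(x)+2r_k(A).$$
The left inequality is the first claim. The definitions of $w_k$ and $b_k$, followed by the right inequality for $k-1$, give
$$|x^\top(\widehat\beta_k-\beta^*)|\le w_k(A)+\frac{\gamma_kb_k(A)+\widehat\Delta_{k-1}(x)}{12}\le w_k(A)+\frac{\gamma_kb_k(A)}{12}+\frac{\Delta(x)}{11}+\frac{r_{k-1}(A)}6 .$$
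Subtracting $\Delta(x)/11$ and maximizing over $x$ proves the second claim. ∎

### A.5 Proof of Lemma 4

Condition on the earlier epochs. Write $\lambda=\lambda_k$, $c(x)=\widehat\Delta_{k-1}(x)/\gamma_k$ and $z_s=\|x_s\|^2_{V_{s-1}^{-1}}\le1/2$. Let $m$ range over $1,2,4,\dots,n/2$, and define
$$g_s(A)=\max_{x\in A}\big\{s\|x\|^2_{V_{s-1}^{-1}}-c(x)\big\},\qquad f_m(A)=\max_{x\in A}\big\{m\|x\|^2_{V_{2m}^{-1}}-c(x)\big\},\qquad Z=\max_m\sum_{m<s\le2m}z_s.$$
The function $c$ is nonnegative and vanishes somewhere on each $A$. Hence $0\le g_s\le s/\lambda$ and $0\le f_m\le m/\lambda$. The selection rule says that $g_s(A_s)+c(x_s)=sz_s$, so
$$g_s(A_s)\le sz_s\qquad\text{and}\qquad c(x_s)\le sz_s.\tag{7}$$
We will show that $Z\le7d$.

[Step 1. From a block to a fresh context] For $m<s\le2m$ we have $V_{2m}\succeq V_{s-1}$, so $f_m\le g_s$. The variable $g_s(A_s)$ lies in $[0,2m/\lambda]$ and has conditional mean $\bar g_s$. Lemma A.1(ii) and (7) give
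$$m\bar f_m\le\sum_{m<s\le2m}\bar g_s\le2\sum_{m<s\le2m}sz_s+4m\le m(4Z+4).\tag{8}$$

[Step 2. From a fresh context to the next block] Let $m\le n/4$. The function $f_m$ is determined by the first $2m$ rounds of the epoch. Lemma A.1(i) and (8) give
$$\sum_{2m<s\le4m}f_m(A_s)\le4m\bar f_m+m\le m(16Z+17).$$
For these $s$, the definition of $f_m$ and (7) give $m\|x_s\|^2_{V_{2m}^{-1}}\le f_m(A_s)+4mz_s$. Therefore
$$\sum_{2m<s\le4m}\|x_s\|^2_{V_{2m}^{-1}}\le20Z+17.\tag{9}$$
We have used Lemma A.1 a total of $k+(k-1)$ times. So (8) and (9) hold for all admissible $m$ with the stated probability. The remaining step is deterministic.

[Step 3. The largest block] If $Z$ is attained on the block $(1,2]$, then $Z\le1/2$. Otherwise it is attained on some block $(2m,4m]$ with $m\le n/4$. We use three facts:

- $\frac45z\le\log(1+z)$ on $[0,\frac12]$;
- $\det V_s=(1+z_s)\det V_{s-1}$;
- $\det W\le(\operatorname{tr}W/d)^d$ for $W=V_{2m}^{-1/2}V_{4m}V_{2m}^{-1/2}$, by the AM–GM inequality.

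Together with (9), they give
$$\tfrac45Z\le\log\frac{\det V_{4m}}{\det V_{2m}}\le d\log\Big(1+\frac{20Z+17}d\Big).$$
Thus $u=Z/d$ satisfies $e^{4u/5}\le18+20u$. This fails for every $u\ge7$, so $Z\le7d$.

Since $b_k=f_{n/2}$, inequality (8) now gives $\bar b_k\le32d$. Finally, by (7),
$$\sum_{s=1}^nc(x_s)\le z_1+\sum_m2mZ\le\tfrac12+7d(2n-2)\le14dn.\qquad∎$$

### A.6 Proof of Lemma 5

Condition on the earlier epochs and on $A_1,\dots,A_n$. This fixes $x_1,\dots,x_n$ and $V=V_n$. Later contexts are independent of the past, so each $\eta_s=y_s-x_s^\top\beta^*$ remains $\sigma$-sub-Gaussian given $\eta_1,\dots,\eta_{s-1}$.

Write $\lambda=\lambda_k$. For a fixed $x$,
$$x^\top(\widehat\beta_k-\beta^*)=\sum_{s=1}^n(x^\top V^{-1}x_s)\eta_s-\lambda x^\top V^{-1}\beta^*,\qquad\sum_{s=1}^n(x^\top V^{-1}x_s)^2\le\|x\|^2_{V^{-1}}.$$
For $\theta>0$, the bias term satisfies
$$\theta\,|\lambda x^\top V^{-1}\beta^*|\le\theta\sqrt\lambda\,\|x\|_{V^{-1}}\le\tfrac\lambda2+\tfrac{\theta^2}2\|x\|^2_{V^{-1}}.$$
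Applying Assumption 2 to both signs of the noise sum gives
$$\mathbb E\exp\Big(\theta|x^\top(\widehat\beta_k-\beta^*)|-\tfrac{\theta^2v}2\|x\|^2_{V^{-1}}\Big)\le2e^{\lambda/2}.$$

Take $\theta=\gamma_kn/(12v)$ and sum over $x\in A$. Then $\mathbb Ee^{\theta w_k(A)}\le2Ne^{\lambda/2}$ for every fixed $A$. By Jensen's inequality and Fubini's theorem, $\mathbb Ee^{\theta\bar w_k}\le2Ne^{\lambda/2}$. By Markov's inequality, with probability at least $1-2Ne^{-\lambda}$,
$$\bar w_k\le\frac{3\lambda}{2\theta}=\frac{18v\lambda}{\gamma_kn}.\qquad∎$$

### A.7 Proof of Theorem 6

[Step 1. The instance] Let $N\ge1+1/p$ and $\beta^*=(3/5,4/5)^\top$, with zero noise. Let $X_{i,t}=e_1$ for $i<N$. Independently in each round, let $X_{N,t}=e_2$ with probability $q$ and $X_{N,t}=e_1$ otherwise. Assumptions 1–3 hold for every $\sigma\ge0$. The matrix in (2) is $\operatorname{diag}(1-q/N,\,q/N)$, so (2) holds with $\phi^2=q/N$.

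[Step 2. The vector $e_2$ is never played] Work on the event $X_{N,1}=e_1$, which has probability $1-q$. Round 1 then plays $e_1$. Suppose that rounds $1,\dots,t$ have all played $e_1$.

All rewards so far equal $3/5$, so every ridge estimator is a nonnegative multiple of $e_1$. The matrix in (1) is diagonal and positive definite. Consider the second factor of (1). A round outside $\Psi_t$ contributes $\frac35e_1$. A round in $\Psi_t$ offers $\ell\ge N-1\ge1/p$ copies of $e_1$. If its imputation vector is $\check\beta=\alpha e_1$ with $\alpha\ge0$, it contributes
$$\Big\{\Big(\ell-\frac1p\Big)\alpha+\frac3{5p}\Big\}e_1,$$
which is a positive multiple of $e_1$. The arm $e_2$, if present, contributes nothing, because its pseudo-reward is $e_2^\top\check\beta=0$.

By induction on the order of computation, every vector of the form (1) built from these rounds is a positive multiple of $e_1$. So $e_1$ has a strictly larger estimated reward than $e_2$, and round $t+1$ also plays $e_1$.

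[Step 3. The regret] On this event, $R(T)=\frac15\,|\{t\le T:X_{N,t}=e_2\}|$. The strong law of large numbers completes the proof. ∎

*Remark.* On the same event, the second coordinate of the estimate stays at $0$, while the corresponding diagonal entry of the Gram matrix grows like $pqt$. The self-normalized error is therefore at least of order $\sqrt t$, so Theorem 5.4 of KPO fails as well.

## B LIMITATIONS

1. Theorem 1 and Corollary 2 concern Algorithm 1. By Theorem 6, no sublinear bound holds for `HyRan Bandit` under these assumptions.
2. We recover the numerical constants of (3) for $\sigma\le1$. For larger $\sigma$, we either lose a factor of at most 12 and use $\sigma$ as an input, or leave $\sigma$ unknown and obtain a constant quadratic in it.
3. KPO also aimed to refit the estimator in every round on all past data, without an independence argument. Algorithm 1 refits only between epochs and relies on such an argument. Our results do not settle that further question.
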